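# Inertial viscosity methods for equilibrium and fixed point problems in Hadamard manifolds, with and without the half-space step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider common solutions of a fixed point problem and a pseudomonotone equilibrium problem on a finite-dimensional Hadamard manifold $M$. The bifunction is convex in its second variable, semicontinuous, and of Lipschitz type with constants $c_1,c_2$, and a common solution is assumed to exist. Ndlovu, Jolaoso, Aphane and Abass state that an inertial viscosity extragradient method, whose second subproblem is posed on a half-space, converges on every $M$ for constant steps $\lambda<\min\{1/(2c_1),1/(2c_2)\}$. We prove that this statement holds if and only if $\dim M\le2$ or $M$ has constant curvature. On every other Hadamard manifold it fails for each constant step, on a suitable monotone problem. We then obtain the intended conclusion on every Hadamard manifold by a relaxed method with a single subproblem per iteration, for all $\lambda<1/(c_1+c_2)$. This bound is sharp for the method when $c_1=c_2$. For bounded feasible sets and locally bounded bifunctions, we also show that slowly vanishing steps make the half-space method itself converge on every Hadamard manifold.

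**Mathematics Subject Classification:** 65K15; 47J25; 90C33; 53C20

**Keywords:** Equilibrium problem; Fixed point; Viscosity; Extragradient algorithm; Half-space; Hadamard manifold

## 1 Introduction

Equilibrium problems give a common formulation to optimization, saddle point and Nash equilibrium problems [2]. Let $C$ be a nonempty closed convex subset of a Hadamard manifold $M$, and let $f$ be a real bifunction with $f(x,x)=0$. The problem is to

$$\text{find } x\in C \text{ such that } f(x,v)\ge0\quad\forall v\in C. \tag{1.1}$$

Its solution set is denoted by $EP(f,C)$. For pseudomonotone $f$, the standard tool is the extragradient method of Korpelevich [3]. Quoc et al. [4] adapted it to (1.1), and Cruz Neto et al. [5] carried it to Hadamard manifolds. Later work on manifolds introduced adaptive steps [6, 7] and other regularizations [8]. The extragradient method solves two subproblems over $C$ per iteration. In Hilbert space, Censor et al. [9] replaced $C$ in the second one by a half-space, and this device has also been used on manifolds [1, 10].

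When the solution must also lie in the fixed point set $F(S)$ of a mapping $S$, these steps are often combined with the viscosity step of Moudafi [11] and an inertial term in the spirit of Polyak [12]. Write $(1-t)x\oplus ty=\exp_x(t\exp_x^{-1}y)$. Ndlovu et al. [1] proposed the scheme

$$\begin{cases}
w_n=\exp_{x_n}(\mu_n\exp_{x_n}^{-1}x_{n-1}),\\
u_n=\arg\min_{v\in C}\{\lambda f(w_n,v)+\tfrac12d^2(w_n,v)\},\\
T_n=\{v\in M:\langle \exp_{u_n}^{-1}w_n-\lambda z_n,\exp_{u_n}^{-1}v\rangle\le0\},\quad z_n\in\partial_2f(w_n,u_n),\\
y_n\in\arg\min_{v\in T_n}\{\lambda f(u_n,v)+\tfrac12d^2(w_n,v)\},\\
t_n=\beta_ny_n\oplus(1-\beta_n)Sy_n,\\
x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)t_n.
\end{cases}\tag{1.2}$$

Their main theorem is the following assertion. Its conditions are listed in Sect. 3.

**Statement 1.1** ([1, Theorem 3.6]) *Let $S$ be nonexpansive, $\phi$ a contraction and $\Omega=F(S)\cap EP(f,C)\neq\emptyset$. Under (D1)–(D4), (C1)–(C3) and $0<\lambda<\min\{1/(2c_1),1/(2c_2)\}$, the sequence (1.2) converges to a point of $\Omega$.*

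The proof in [1] treats $T_n$ as a convex set. Kristály et al. [13] pointed out that convexity properties of this kind restrict the geometry of $M$. Louzeiro et al. [14] recently assumed convexity of half-spaces in a hybrid proximal method, and verified it on surfaces and in constant curvature. These works do not decide whether (1.2) converges when $T_n$ is not convex.

Another way to avoid a second subproblem over $C$ is the golden ratio algorithm of Malitsky [15], which evaluates the operator at the previous proximal point and then averages. Vinh [16] extended it to equilibrium problems in Hilbert space, with steps up to $\varphi/(4\max\{c_1,c_2\})$, where $\varphi=(1+\sqrt5)/2$. Alacaoglu et al. [17] enlarged the step range to $\lambda<1/L$ for $L$-Lipschitz monotone variational inequalities in Euclidean space. Our algorithm borrows its single-subproblem structure from this line of work.

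The contributions of this paper are the following.

(i) We prove the conclusion of Statement 1.1 on **every** Hadamard manifold for a relaxed method with **one** subproblem per iteration (Theorem 3.3). The step range becomes $\lambda<1/(c_1+c_2)$, and no curvature bound is used. The mapping $S$ need only be continuous and quasi-nonexpansive, and the condition $\liminf\beta_n>0$ is dropped.

(ii) We determine exactly where Statement 1.1 is true: when $\dim M\le2$ or $M$ has constant curvature (Theorem 3.9). On any other Hadamard manifold, no smaller bound on $\lambda$ in terms of $c_1,c_2$ and $M$ repairs it.

(iii) For bounded $C$ and locally bounded $f$, we prove that (1.2) converges on every Hadamard manifold if $\lambda$ is replaced by suitable vanishing steps, such as $\lambda_n=\alpha_n^{2/5}$ (Theorem 3.6).

Section 2 collects the tools, and Sect. 3 contains the main results. Applications and examples follow in Sects. 4 and 5.

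## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension $N$, so closed bounded sets are compact. Convexity means geodesic convexity. For $x,y,u,v\in M$ and $t\in[0,1]$ we have (see [18, 19])

$$d^2((1-t)x\oplus ty,v)\le(1-t)d^2(x,v)+td^2(y,v)-t(1-t)d^2(x,y),\tag{2.1}$$

$$\|\exp_v^{-1}x-\exp_v^{-1}y\|\le d(x,y),\tag{2.2}$$

$$d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\le2d(x,y)d(u,v).\tag{2.3}$$

The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$\langle\exp_{P_Cx}^{-1}x,\exp_{P_Cx}^{-1}v\rangle\le0\quad\forall v\in C.\tag{2.4}$$

A mapping $S$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $d(Sx,q)\le d(x,q)$ for all $x$ and all $q\in F(S)$. Its fixed point set is then closed and convex.

**Lemma 2.1** ([18, 20]) *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $w\in M$. Then $g+\frac12d^2(w,\cdot)$ has a unique minimizer $u$ on $C$, and*

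$$2g(u)+d^2(w,u)+d^2(u,v)\le2g(v)+d^2(w,v)\quad\forall v\in C.$$

*If $g$ is finite and convex on $M$, there is $z\in\partial g(u)$ with $\langle\exp_u^{-1}w-z,\exp_u^{-1}v\rangle\le0$ for all $v\in C$.*

**Lemma 2.2** (see [19]) *Identify $M$ with $T_oM=\mathbb R^N$ by normal coordinates at $o$. Let $|\cdot|$ be the Euclidean norm and $R$ the curvature tensor at $o$. Then $d(o,x)=|x|$, and $d(\ell X,\ell Y)/\ell\to|X-Y|$ as $\ell\downarrow0$, uniformly on bounded sets. In the unit ball, a geodesic $x(t)$ with coordinate velocity $v=\dot x$ satisfies*

$$\ddot x=-\tfrac23R(x,v)v+O(|x|^2|v|^2).\tag{2.5}$$

**Lemma 2.3** ([21]) *Let $V_n\ge0$ and $V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\chi_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\chi_n\le0$. Then $V_n\to0$.*

The next lemma adapts the usual viscosity argument to estimates with a memory term $b_n$.

**Lemma 2.4** *Let $\Omega\subset M$ be nonempty, closed and convex, let $\phi:M\to M$ be a $\rho$-contraction, and let $p=P_\Omega\phi(p)$. Let*

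$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)s_n,$$

*where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $b_n,D_n\ge0$ and $c\in(0,1)$ satisfy:*

(a) *for all large $n$,*

$$d^2(s_n,p)+b_{n+1}+D_n\le d^2(x_n,p)+(1-c)b_n+o(\alpha_n)\big(1+d^2(x_n,p)+d^2(s_n,p)\big);$$

(b) *if $s_n\to x$ and $D_n=O(\alpha_n)$ along a subsequence, then $x\in\Omega$.*

*Then $x_n\to p$.*

*Proof* Put $V_n=d^2(x_n,p)+(1-c/2)b_n$ and $\psi(x)=\langle\exp_p^{-1}\phi(p),\exp_p^{-1}x\rangle$. By (2.4), $\psi\le0$ on $\Omega$. By (a), $d^2(s_n,p)=O(1+V_n)$. Inequalities (2.1) and (2.2) give

$$d^2(x_{n+1},p)\le\|\alpha_n\exp_p^{-1}\phi(x_n)+(1-\alpha_n)\exp_p^{-1}s_n\|^2,$$

$$2\langle\exp_p^{-1}\phi(x_n),\exp_p^{-1}s_n\rangle\le2\psi(s_n)+\rho\big(d^2(x_n,p)+d^2(s_n,p)\big).$$

Hence, with $\omega_n=1-(2-\rho)\alpha_n$,

$$d^2(x_{n+1},p)\le\omega_nd^2(s_n,p)+\rho\alpha_nd^2(x_n,p)+2\alpha_n\psi(s_n)+o(\alpha_n)(1+V_n).$$

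Let $\gamma_n=2(1-\rho)\alpha_n$. For large $n$ we have $\omega_n\ge1-c/2$ and $1-c\le(1-\gamma_n)(1-c/2)$. Adding $\omega_n$ times (a) therefore yields

$$V_{n+1}+\tfrac12D_n\le(1-\gamma_n)V_n+2\alpha_n\psi(s_n)+o(\alpha_n)(1+V_n).$$

Since $\psi(s_n)=O(\sqrt{1+V_n})$, it follows that $V_{n+1}\le(1-\gamma_n/2)V_n+O(\gamma_n)$. Thus $\{V_n\}$ and $\{s_n\}$ are bounded, and

$$V_{n+1}\le(1-\gamma_n)V_n+\alpha_n\chi_n,\qquad\chi_n=2\psi(s_n)-\frac{D_n}{2\alpha_n}+o(1).$$

Suppose $\chi_n\ge\chi>0$ along a subsequence. Then $D_n=O(\alpha_n)$ along it, and we may assume $s_n\to x$. By (b), $x\in\Omega$, so $\chi\le2\psi(x)\le0$, a contradiction. Lemma 2.3 now gives $V_n\to0$. □

## 3 Main results

Let $S:M\to C$ be continuous and quasi-nonexpansive, and let $\phi:M\to C$ be a $\rho$-contraction with $\rho\in[0,1)$. Self-mappings of $C$ are included by composing them with $P_C$. Assume that $\Omega=F(S)\cap EP(f,C)\ne\emptyset$, that $f(x,x)=0$, and that for all $x,y,z\in C$:

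- (D1) $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (D2) $f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z)$, where $c_1,c_2>0$;
- (D3) $f(x,\cdot)$ is convex and lower semicontinuous;
- (D4) $f(\cdot,y)$ is upper semicontinuous.

The conditions of [1] on $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$ and $\epsilon_n\ge0$ are:

- (C1) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $\epsilon_n=o(\alpha_n)$.

Fix $\mu\ge0$. The inertial coefficients may have either sign, and always satisfy $|\mu_n|\le\mu$ and $|\mu_n|d(x_n,x_{n-1})\le\epsilon_n$. In particular, $d(w_n,x_n)\le\epsilon_n$.

The set $EP(f,C)$ equals $\bigcap_{v\in C}\{q\in C:f(v,q)\le0\}$. One inclusion is (D1). For the other, let $q$ lie in the intersection and put $v_t=(1-t)q\oplus tv$. Then $0=f(v_t,v_t)\le tf(v_t,v)$, and (D4) gives $f(q,v)\ge0$ as $t\downarrow0$. Hence $\Omega$ is closed and convex. We denote by $p$ the unique fixed point of the contraction $P_\Omega\circ\phi$.

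### 3.1 A method with one subproblem

**Algorithm 3.1** *Initialization:* Choose $x_0,x_1,u_0\in C$ and

$$0<\lambda<\frac1{c_1+c_2},\qquad 0<\tau\le\frac\sigma2,\quad\text{where }\sigma=1-\lambda(c_1+c_2).$$

*Step 1:* Compute $w_n=\exp_{x_n}(\mu_n\exp_{x_n}^{-1}x_{n-1})$ and

$$u_n=\arg\min_{v\in C}\{\lambda f(u_{n-1},v)+\tfrac12d^2(w_n,v)\}.$$

*Step 2:* Compute $t_n=\beta_nu_n\oplus(1-\beta_n)Su_n$.

*Step 3:* Compute $y_n=(1-\tau)w_n\oplus\tau t_n$.

*Step 4:* Compute $x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)y_n$, increase $n$ by one and go to Step 1.

For $n\ge2$, put $h_n=d(u_{n-1},u_n)$ (with $h_1$ defined in the same way), $\delta_n=d(w_{n-1},w_n)$, $A=2\lambda c_1$, and

$$E_n=2\delta_nh_n-2\sigma h_n^2+A(h_{n-1}^2-h_n^2).$$

**Lemma 3.2** *For $n\ge2$ and $v\in C$,*

$$d^2(u_n,v)\le d^2(w_n,v)+2\lambda f(u_{n-1},v)-d^2(w_n,u_{n-1})+h_n^2+E_n.\tag{3.1}$$

*Moreover,*

$$d^2(u_n,p)+d^2(w_n,u_{n-1})+\Big(\frac A\sigma+\frac14\Big)h_n^2\le d^2(w_n,p)+\frac A\sigma h_{n-1}^2+\frac4{3\sigma^2}\delta_n^2.\tag{3.2}$$

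*Proof* Lemma 2.1 at iterations $n$ and $n-1$, and condition (D2), give

$$\begin{aligned}
2\lambda f(u_{n-1},u_n)+d^2(w_n,u_n)+d^2(u_n,v)&\le2\lambda f(u_{n-1},v)+d^2(w_n,v),\\
2\lambda f(u_{n-2},u_{n-1})+d^2(w_{n-1},u_{n-1})+h_n^2&\le2\lambda f(u_{n-2},u_n)+d^2(w_{n-1},u_n),\\
2\lambda[f(u_{n-2},u_n)-f(u_{n-2},u_{n-1})-f(u_{n-1},u_n)]&\le Ah_{n-1}^2+2\lambda c_2h_n^2.
\end{aligned}$$

By (2.3),

$$d^2(w_{n-1},u_n)-d^2(w_n,u_n)-d^2(w_{n-1},u_{n-1})\le2\delta_nh_n-d^2(w_n,u_{n-1}).$$

Adding the four inequalities and using $2\lambda c_2=2-2\sigma-A$ proves (3.1).

Taking $v=u_{n-1}$ in (3.1) shows that $E_n\ge0$. Hence $E_n\le E_n/\sigma$, and

$$h_n^2+E_n\le\frac2\sigma\delta_nh_n-h_n^2+\frac A\sigma(h_{n-1}^2-h_n^2).$$

Also, $\frac2\sigma\delta_nh_n\le\frac34h_n^2+\frac4{3\sigma^2}\delta_n^2$, and $f(u_{n-1},p)\le0$ by (D1). So (3.1) with $v=p$ gives (3.2). □

**Theorem 3.3** *Let $M$ be any Hadamard manifold. Assume (D1)–(D4), (C2), (C3) and $\limsup\beta_n<1$. Then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges to $p=P_\Omega\phi(p)$.*

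*Proof* We have $d(t_n,p)\le d(u_n,p)$, $d(w_n,y_n)=\tau d(w_n,t_n)$ and $(1-\tau)/\tau^2\ge2/\sigma^2$. Thus (2.1) and (3.2) give

$$\begin{aligned}
&d^2(y_n,p)+\tau\Big[d^2(w_n,u_{n-1})+\Big(\frac A\sigma+\frac14\Big)h_n^2+\frac2{\sigma^2}d^2(w_n,y_n)\Big]\\
&\qquad\le d^2(w_n,p)+\tau\Big[\frac A\sigma h_{n-1}^2+\frac4{3\sigma^2}\delta_n^2\Big].
\end{aligned}\tag{3.3}$$

From $(a+b)^2\le\frac98a^2+9b^2$ we obtain

$$\tfrac43\delta_n^2\le\tfrac32d^2(w_{n-1},x_n)+12\epsilon_n^2,$$

$$\tfrac53d^2(w_n,x_{n+1})\le\tfrac{15}8d^2(w_n,y_n)+15\alpha_n^2d^2(\phi(x_n),y_n).$$

By (C3), $d^2(w_n,p)\le d^2(x_n,p)+o(\alpha_n)(1+d^2(x_n,p))$. Define $c>0$ by $1-2c=\max\{\frac9{10},\frac{8A}{8A+\sigma}\}$, and set

$$b_n=\tau\Big[\Big(\frac A\sigma+\frac18\Big)h_{n-1}^2+\frac5{3\sigma^2}d^2(w_{n-1},x_n)\Big],$$

$$D_n=cb_n+\tau\Big[d^2(w_n,u_{n-1})+\frac18h_n^2+\frac1{8\sigma^2}d^2(w_n,y_n)\Big].$$

Inserting these estimates into (3.3) gives condition (a) of Lemma 2.4 with $s_n=y_n$.

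To verify (b), suppose $y_n\to x$ and $D_n\to0$ along a subsequence. Along it, $w_n,u_{n-1},u_n,t_n$ all tend to $x$, so $x\in C$. Since $d(u_n,t_n)=(1-\beta_n)d(u_n,Su_n)$ and $\limsup\beta_n<1$, continuity gives $Sx=x$. Since $b_n\to0$, we also have $h_{n-1},\delta_n\to0$, and hence $E_n\to0$. Then (3.1) gives $\liminf f(u_{n-1},v)\ge0$ for each $v\in C$. By (D4), $f(x,v)\ge0$. Thus $x\in\Omega$, and Lemma 2.4 applies. □

### 3.2 The half-space method

Scheme (1.2) evaluates $f$ outside $C$. For the rest of this section, we therefore assume that $f$ is defined on $M\times M$ and satisfies (D2) and (D3) on all of $M$. We choose $z_n$ as in Lemma 2.1, so that $C\subset T_n$, and let $y_n$ be any global minimizer. One exists because the objective is continuous and coercive.

**Lemma 3.4** *Let $2\lambda\max\{c_1,c_2\}<1$. Let $u,T,y$ be obtained from $w\in M$ as in (1.2). Put $r=d(w,u)$ and $\Phi=\lambda f(u,\cdot)+\frac12d^2(w,\cdot)$, and let $\Phi'$ denote the directional derivative. Then, for $v\in C$,*

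$$d^2(y,v)\le d^2(w,v)-(1-2\lambda c_1)r^2+2\lambda f(u,v)-2\Phi'(y;\exp_y^{-1}v).\tag{3.4}$$

*Moreover, $d(u,y)\le\sqrt{2\lambda c_1}\,r$.*

*Proof* The function $\lambda f(w,\cdot)+\frac12d^2(w,\cdot)$ is $1$-strongly convex and has the subgradient $\lambda z-\exp_u^{-1}w$ at $u$. Since $y\in T$,

$$2\lambda f(w,y)+d^2(w,y)\ge2\lambda f(w,u)+r^2+d^2(u,y).$$

With (D2), this gives $2\Phi(y)\ge(1-2\lambda c_1)r^2$. Strong convexity of $\Phi$ gives

$$2\Phi(v)\ge2\Phi(y)+2\Phi'(y;\exp_y^{-1}v)+d^2(y,v),$$

and (3.4) follows. The segment $[y,u]$ lies in $T$ even if $T$ is not convex, so $\Phi'(y;\exp_y^{-1}u)\ge0$. Taking $v=u$ in (3.4) proves the last claim. □

**Lemma 3.5** *Run (1.2) with steps $\lambda_n>0$ in place of $\lambda$, and put $r_n=d(w_n,u_n)$. Assume (C1)–(C3), $\alpha_n=o(\lambda_n^2)$, and $2\lambda_n\max\{c_1,c_2\}<1$ for large $n$. Suppose there is $\kappa>0$ such that, for each $v\in C$ and all large $n$,*

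$$d^2(y_n,v)\le d^2(w_n,v)-\kappa r_n^2+2\lambda_nf(u_n,v)+o(\alpha_n).\tag{3.5}$$

*Then $x_n\to p$.*

*Proof* By (2.1), (D1), (C3) and (3.5) with $v=p$, condition (a) of Lemma 2.4 holds with $s_n=t_n$, $b_n=0$ and

$$D_n=\kappa r_n^2+\beta_n(1-\beta_n)d^2(y_n,Sy_n).$$

Suppose $t_n\to x$ and $D_n=O(\alpha_n)$ along a subsequence. Along it, $d(y_n,Sy_n)\to0$ and $r_n=o(\lambda_n)$. Also $d(u_n,y_n)\le r_n$ by Lemma 3.4. Hence $y_n,u_n,w_n\to x$ and $Sx=x$. Moreover, (3.5) gives

$$2\lambda_nf(u_n,v)\ge-O(r_n)-o(\alpha_n)=-o(\lambda_n).$$

By (D4), $x\in EP(f,C)$. This proves condition (b). □

**Theorem 3.6** *Let $M$ be any Hadamard manifold. Suppose that $C$ is bounded, $f$ is bounded on bounded sets, and (C1)–(C3) hold. If*

$$\lambda_n^3=o(\alpha_n)\quad\text{and}\quad\alpha_n=o(\lambda_n^2),$$

*then (1.2) with steps $\lambda_n>0$ converges to $p$.*

*Proof* Since $\lambda_n\to0$, Lemma 3.4 gives $d(u_n,y_n)\le r_n/2$ for large $n$. Then

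$$d(t_n,p)\le d(y_n,p)\le\tfrac12d(w_n,p)+\tfrac32\operatorname{diam}C.$$

So $d(x_{n+1},p)\le(\frac12+\alpha_n)d(x_n,p)+O(1)$, and all the sequences in (1.2) are bounded.

Fix $v\in C$. The curve

$$t\mapsto\exp_{u_n}\big((1-t)\exp_{u_n}^{-1}y_n+t\exp_{u_n}^{-1}v\big),\quad t\in[0,1],$$

starts at $y_n$ and lies in $T_n$. Its initial velocity $J_n$ depends smoothly on $(u_n,y_n,v)$ and equals $\exp_{y_n}^{-1}v$ when $u_n=y_n$. Hence

$$\|J_n-\exp_{y_n}^{-1}v\|=O(d(u_n,y_n))=O(\lambda_n^{1/2}r_n).$$

Let $\Phi_n$ be the objective minimized by $y_n$. It is locally Lipschitz, so minimality gives $\Phi_n'(y_n;J_n)\ge0$.

The convex functions $f(u_n,\cdot)$ are uniformly bounded on bounded sets, and hence uniformly Lipschitz on bounded sets. Thus $\Phi_n'(y_n;\cdot)$ is Lipschitz with constant $O(\lambda_n+r_n)$. Consequently, for large $n$,

$$-2\Phi_n'(y_n;\exp_{y_n}^{-1}v)\le O(\lambda_n^{3/2}r_n+\lambda_n^{1/2}r_n^2)\le\tfrac14r_n^2+O(\lambda_n^3).$$

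Now (3.4) gives (3.5) with $\kappa=1/2$, and Lemma 3.5 applies. □

### 3.3 The manifolds on which constant steps work

We now construct a counterexample on every Hadamard manifold with $N\ge3$ and nonconstant curvature. The main ingredient is a convex function whose near-minimizers on a half-space form a tripod.

In the next two lemmas, we use normal coordinates and subscripts denote coordinates. Write

$$\bar x=(x_1,x_2),\quad x^*=(x_3,\dots,x_N),\quad x^\perp=(x_2,\dots,x_N),\quad x_1^\pm=\max\{\pm x_1,0\}.$$

For $\theta>0$, define $U,W\ge0$ by

$$U^2=|x^*|^2+(x_1^-)^2+\theta^2|x|^2,\qquad W^2=|x^\perp|^2+\theta^2|x|^2.$$

**Lemma 3.7** *Suppose $N\ge3$ and the curvature of $M$ is not constant. There are normal coordinates at some point $o$, and constants $k>0$ and $K\ge2k$, such that for all small $\theta>0$ the $C^1$ functions*

$$g_1(x)=-x_3+kx_1x_2^2+K\theta^{-2}U^3,\qquad g_2(x)=x_3+K\theta^{-2}W^3$$

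*are geodesically convex on $B_\theta=\{|x|\le3\theta^{3/2}\}$.*

*Proof* Suppose $\langle R(X,Y)Y,Z\rangle=0$ for all orthonormal triples at a point. Then $R(\cdot,Y)Y$ is scalar on $Y^\perp$ for every $Y$, so all sectional curvatures at that point agree. By Schur's theorem [19], this cannot happen at every point.

Hence at some point $o$ there are orthonormal $e_1,e_2,e_3$ for which the functional $v\mapsto\langle R(e_1,e_2)v,e_3\rangle$ is nonzero on $\operatorname{span}\{e_1,e_2\}$. Rotating $e_1,e_2$ leaves $R(e_1,e_2)$ unchanged, so we may assume that this functional is $6kv_2$ with $k>0$. Complete the triple to an orthonormal basis. For $x,v\in\operatorname{span}\{e_1,e_2\}$,

$$\tfrac23\langle R(x,v)v,e_3\rangle=4k(x_1v_2^2-x_2v_1v_2).$$

Let $x(t)$ be a nonconstant geodesic in $B_\theta$, with $v=\dot x$. By (2.5),

$$\frac{d^2}{dt^2}(kx_1x_2^2)=2kx_1v_2^2+4kx_2v_1v_2+O(|x|^3|v|^2).$$

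When we add $-\ddot x_3$, the mixed terms cancel, leaving the main term $6kx_1v_2^2\ge-6kx_1^-|v|^2$. Estimating the components outside the plane, we get

$$\frac{d^2}{dt^2}(-x_3+kx_1x_2^2)\ge-K_0\big(x_1^-|v|^2+|x^*||v|^2+|x||v||v^*|+|x|^2|v|^2\big).\tag{3.6}$$

Since $R(e_1,e_1)=0$, we also have

$$\ddot x_3\ge-K_0\big(|x^\perp||v|^2+|x||v||v^\perp|+|x|^2|v|^2\big).\tag{3.7}$$

Here $K_0\ge6k$ does not depend on $\theta$.

The function $U^3$ has a locally Lipschitz gradient, so it suffices to estimate second derivatives almost everywhere. On $B_\theta$ we have $|x|^2\le9\theta^3$. Hence, for small $\theta$,

$$\frac{d^2}{dt^2}U^2\ge2|v^*|^2+2\theta^2|v|^2-O(|x|^2|v|^2)\ge|v^*|^2+\theta^2|v|^2.$$

As $t\mapsto t^{3/2}$ is increasing and convex,

$$\theta^{-2}\frac{d^2}{dt^2}U^3\ge U\big(\theta^{-2}|v^*|^2+|v|^2\big).\tag{3.8}$$

We have $U\ge\max\{x_1^-,|x^*|,\theta|x|\}$, $|x|\le\theta$, and $\theta^{-2}|v^*|^2+|v|^2\ge2\theta^{-1}|v||v^*|$. So the right side of (3.8) dominates each of the four terms in parentheses in (3.6). Thus $g_1$ is convex for $K=4K_0$. The same calculation with $W$, $v^\perp$ and (3.7) shows that $g_2$ is convex. □

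**Lemma 3.8** *Let $M$ be as in Lemma 3.7, and let $\lambda,c_1,c_2>0$. There are a compact convex set $C$, a continuous monotone bifunction $f$ satisfying (D1)–(D4) on all of $M$, and points $q\in EP(f,C)$ and $w\in C\setminus EP(f,C)$ such that:*

(i) *the gradient $\nabla_2f$ exists and is continuous on $M\times C$;*

(ii) *the half-space obtained from $w$ in (1.2) has a nonzero normal vector;*

(iii) *every minimizer $y$ obtained from $w$ in (1.2) satisfies $d(y,q)\ge d(P_Cy,q)>d(w,q)$.*

*Proof* **Step 1: fixed data.** Use the coordinates of Lemma 3.7, identify $\mathbb R^2$ with $\operatorname{span}\{e_1,e_2\}$, and let $H=\{x_3\le0\}$. Fix a smooth compactly supported map $\xi:M\to\mathbb R^2$ with $\xi(x)=\bar x$ for $|x|\le1$. Let $L$ be its Lipschitz constant. Choose $s\in(0,1/4]$ with $3sL^2\le2\lambda\min\{c_1,c_2\}$, and put

$$G=s\begin{pmatrix}0&-1\\1&2\end{pmatrix},\qquad \omega=\frac s{(1-s)^2},\qquad X=\omega(s,-1),\qquad Z=s\omega(1,s-2).$$

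Then $\|G\|\le3s$ and $\langle Gv,v\rangle\ge0$ for all $v$. Direct calculation gives

$$X=G(X-e_1),\qquad Z=X+Ge_1,\qquad 0<Z_1<|Z_2|<1.$$

Since $1+s^2<2(1-s)^2$, we also have $|X-e_1|^2=1-2s\omega+\omega^2(1+s^2)<1$. Fix $\eta>0$ such that $\hat w=X-\eta e_3$ satisfies

$$|\hat w-e_1|<1.\tag{3.9}$$

The Hessians of the components of $\xi$ vanish at $o$, so their norms are $O(|x|)$ on $M$. The Hessian of $|x|^3$ is at least $3|x|$ times the metric. Hence there is $K_1>0$ such that

$$v\mapsto K_1|v|^3+\langle G(\xi(x)-\xi(x')),\xi(v)\rangle\quad\text{is convex for all }x,x'\in M.\tag{3.10}$$

All limits below are taken as $\theta\downarrow0$, with $\ell=\theta^2$.

**Step 2: the problem.** Choose $\Lambda$ with $\Lambda\theta^{3/2}>\max_{B_\theta}|g_1|$. Define

$$g(x)=\begin{cases}\max\{g_1(x),\Lambda(|x|-2\theta^{3/2})\},&x\in B_\theta,\\ \Lambda(|x|-2\theta^{3/2}),&x\notin B_\theta.\end{cases}$$

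The two formulas agree near $\partial B_\theta$, so $g$ is convex on $M$. It equals $g_1$ for $|x|\le\theta^{3/2}$. Since $x_1^-x_2^2\le\theta^{-2}U^3$ and $K\ge2k$,

$$g_1(x)\ge kx_1^+x_2^2+k\theta^{-2}U^3\quad\text{for }x\in H.\tag{3.11}$$

In particular, $g\ge0$ on $H$. Set

$$C=\{x:|x|\le2\ell,\ g_2(x)\le0\},\qquad \Gamma(x)=\frac{g(x)}{\ell\,\theta^{1/2}}+\frac{\theta^{1/4}}2d^2(x,\ell e_1)+K_1|x|^3.$$

For small $\theta$, the set $C$ is compact and convex, and $o\in C\subset H$. Let $q$ minimize $\Gamma$ on $C$, and define $f$ by

$$\lambda f(x,v)=\Gamma(v)-\Gamma(x)+\langle G(\xi(x)-\xi(q)),\xi(v)-\xi(x)\rangle.$$

This bifunction is continuous, and it is monotone because $\langle Gv,v\rangle\ge0$. It is convex in $v$ by (3.10). Condition (D2) follows from the choice of $s$, since

$$\lambda[f(x,z)-f(x,y)-f(y,z)]=\langle G(\xi(x)-\xi(y)),\xi(z)-\xi(y)\rangle\le3sL^2d(x,y)d(y,z).$$

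Also $\lambda f(q,v)=\Gamma(v)-\Gamma(q)\ge0$ on $C$, so $q\in EP(f,C)$. Property (i) holds because $g=g_1$ near $C$.

**Step 3: the position of $q$.** Let $t=8K\theta\ell^3$ and $\tilde q=\ell e_1-te_3$. At this point $U=W\le2\theta\ell$ for small $\theta$. Hence $\tilde q\in C$ and $g(\tilde q)\le2t$, so

$$\Gamma(q)\le\Gamma(\tilde q)=O(\theta^{1/2}\ell^2).$$

All three terms of $\Gamma$ are nonnegative on $C$. Therefore $d^2(q,\ell e_1)=O(\theta^{1/4}\ell^2)$, and $q/\ell\to e_1$.

**Step 4: the first subproblem.** Since $\theta^{-2}W^3=O(\ell^2)$ for $|x|\le2\ell$, we have the following fact:

$$\text{if }x/\ell\to Y\text{ with }|Y|<2\text{ and }Y_3<0,\text{ then }x\in C\text{ for small }\theta.\tag{3.12}$$

The matrix $I-G$ has determinant $(1-s)^2\neq0$. Define $\bar w\in\mathbb R^2$ and $w$ by

$$\bar w=G(\bar w-\bar q)-\theta^{1/4}\ell e_1,\qquad w=\bar w-\eta\ell e_3.$$

Then $w/\ell\to\hat w$, so $w\in C$ for small $\theta$ by (3.9) and (3.12). Moreover,

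$$\exp_o^{-1}w-\lambda\nabla_2f(w,o)=(\ell^{-1}\theta^{-1/2}-\eta\ell)e_3,$$

which is a positive multiple of $e_3$. As $o\in C\subset H$, the first subproblem has the solution $u=o$, and its half-space is $H$. This proves (ii). If $w$ belonged to $EP(f,C)$, it would itself solve this subproblem. Since $w\ne o$, it does not.

**Step 5: the second subproblem.** Up to a constant, its objective is

$$\Psi(v)=\Gamma(v)-\langle G\bar q,\xi(v)\rangle+\tfrac12d^2(w,v).$$

Let $y$ be any minimizer on $H$. We have $\Psi(y)\le\Psi(o)=O(\ell^2)$, $\Gamma(y)\ge0$ and $|\xi(y)|\le L|y|$. These imply first $|y|=O(\ell)$ and then $\Gamma(y)=O(\ell^2)$. Thus $g_1(y)=O(\theta^{1/2}\ell^3)$. By (3.11), every cluster point $Y$ of $y/\ell$ lies on the tripod

$$\mathcal T=\mathbb R_+e_1\cup\mathbb Re_2.$$

The point $\tilde y=\ell Z_2e_2$ belongs to $H$, and $\Gamma(\tilde y)=o(\ell^2)$. Divide $\Psi(y)\le\Psi(\tilde y)$ by $\ell^2$, drop $\Gamma(y)\ge0$, and pass to the limit using Lemma 2.2. On $\mathbb R^2$, the function $-\langle Ge_1,\cdot\rangle+\frac12|\cdot-\hat w|^2$ differs from $\frac12|\cdot-Z|^2$ by a constant. We therefore obtain

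$$|Y-Z|\le|Z_2e_2-Z|.$$

Since $0<Z_1<|Z_2|$, the unique point of $\mathcal T$ nearest to $Z$ is $Z_2e_2$. Hence $y/\ell\to Z_2e_2$, however the minimizers are chosen.

Applying (3.12) to $\ell(Z_2e_2-\eta'e_3)$, with $\eta'\in(0,1)$ arbitrary, gives $d(y,C)=o(\ell)$. Consequently,

$$\frac{d(P_Cy,q)}\ell\to\sqrt{1+Z_2^2}>1,\qquad\frac{d(w,q)}\ell\to|\hat w-e_1|<1.$$

Finally, $d(y,q)\ge d(P_Cy,q)$ because $q\in C$. Fixing $\theta$ small enough proves (iii). □

**Theorem 3.9** *For a Hadamard manifold $M$, the following are equivalent.*

(a) *$\dim M\le2$, or $M$ has constant sectional curvature.*

(b) *For all data as in Sect. 3.2, all parameters satisfying (C1)–(C3), and all $0<\lambda<\min\{1/(2c_1),1/(2c_2)\}$, every sequence generated by (1.2) converges to a point of $\Omega$.*

*If (a) holds, the limit is $p$. If (a) fails, then for any $\lambda,c_1,c_2>0$ there is a problem with these constants, with compact $C$, continuous monotone $f$, nonexpansive $S$, constant $\phi$ and $\Omega\ne\emptyset$, that has the following property. For some $w\in C$ and $\bar\beta\in(0,1)$, every run of (1.2) with $x_0=x_1=w$ and $\beta_n\le\bar\beta$ stays at a positive distance from $EP(f,C)$.*

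*Proof* Assume (a). Then $T_n$ is either $M$ or a side of a complete totally geodesic hypersurface. A geodesic that meets this hypersurface twice lies in it, so $T_n$ is convex. Hence the directional derivative in (3.4) is nonnegative for $v\in C\subset T_n$. Lemma 3.5 with $\kappa=1-2\lambda c_1$ gives $x_n\to p$.

Now assume that (a) fails. Decreasing $c_1,c_2$ only strengthens (D2), so we may suppose that $2\lambda\max\{c_1,c_2\}<1$. Take $C,f,q,w$ from Lemma 3.8.

We first show that property (iii) persists near $w$. Let $w^j\to w$, and let $u^j,T^j,y^j$ be obtained from $w^j$ as in (1.2). By compactness of $C$, continuity of $f$ and uniqueness, $u^j\to o$. By (i) and (ii), the normal vectors of $T^j$ converge to the nonzero normal vector of $H$. The points $y^j$ are bounded by Lemma 3.4, and their cluster points lie in $H$. Each interior point of $H$ belongs to $T^j$ for large $j$. Hence every cluster point of $\{y^j\}$ minimizes the second subproblem for $w$, and so satisfies (iii).

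It follows that there are $\delta,R_0>0$ such that the closed ball $B(w,\delta)$ misses $EP(f,C)$, and every minimizer $y'$ obtained from a point of this ball satisfies

$$d(P_Cy',q)\ge d(w,q),\qquad d(y',w)\le R_0.\tag{3.13}$$

Let $\gamma$ be the unit speed segment from $q$ to $w$, and define

$$Sx=\gamma\big(\min\{d(P_Cx,q),d(w,q)\}\big),\qquad\phi(x)=w.$$

Then $S:M\to C$ is nonexpansive and $Sq=q$, so $q\in\Omega$. Put $\delta'=\delta/(1+2\mu)$ and $\bar\beta=\min\{1/2,\delta'/R_0\}$.

Suppose $x_{n-1},x_n\in B(w,\delta')$. Then $w_n\in B(w,\delta)$, so $Sy_n=w$ by (3.13). Therefore

$$d(x_{n+1},w)\le d(t_n,w)=\beta_nd(y_n,w)\le\delta'.$$

By induction, the whole sequence stays in $B(w,\delta')$. The choice $\beta_n\equiv\bar\beta$ satisfies (C1), so (b) fails. □

**Remark 3.10** The counterexample does not rest on an ambiguity in (1.2). The subgradient $z_n$ is unique, and the conclusion holds for every choice of global minimizers. The mappings $S,\phi$ send $C$ into $C$, and the starting points lie in $C$. The stopping test $u_n=w_n$ of [1] is never met, since $w_n\notin EP(f,C)$.

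## 4 Applications

### 4.1 Positive definite matrices

The positive definite $m\times m$ matrices, $m\ge2$, form a Hadamard manifold of dimension at least three under the affine-invariant metric. It has both flat and negatively curved tangent planes. By Theorem 3.9, Statement 1.1 is false on this manifold, already for $m=2$. Theorem 3.3 applies to it without further assumptions.

### 4.2 Saddle point problems

Let $C=C_1\times C_2$ be a closed convex subset of a product $M_1\times M_2$ of Hadamard manifolds of positive dimension. Such a product satisfies Theorem 3.9(a) only if it is flat. Let $\mathcal L:C\to\mathbb R$ be continuous and convex-concave, and suppose that for some $L>0$

$$|\mathcal L(a,b)-\mathcal L(a',b)-\mathcal L(a,b')+\mathcal L(a',b')|\le L\,d(a,a')\,d(b,b')\tag{4.1}$$

for all $a,a'\in C_1$ and $b,b'\in C_2$. Put $f((a,b),(a',b'))=\mathcal L(a',b)-\mathcal L(a,b')$.

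**Corollary 4.1** *Let $S,\phi$ be as in Sect. 3, and suppose that the set $\Omega$ of saddle points fixed by $S$ is nonempty. Assume (C2), (C3), $\limsup\beta_n<1$, $0<\lambda<1/L$ and $0<\tau\le(1-\lambda L)/2$. Then Algorithm 3.1 converges to $p=P_\Omega\phi(p)$.*

*Proof* The bifunction $f$ is continuous, antisymmetric and convex in its second variable. Its equilibria are the saddle points. The expression $f(x,z)-f(x,y)-f(y,z)$ is a sum of two mixed differences of the form (4.1). By the Cauchy–Schwarz inequality, it is at most $L\,d(x,y)d(y,z)$. So (D2) holds with $c_1=c_2=L/2$, and Theorem 3.3 applies. □

## 5 Examples

**Example 5.1** The step bound in Theorem 3.3 is sharp when $c_1=c_2=c$, whatever $\tau\in(0,1]$ is used. Take

$$M=C=\mathbb R,\quad f(x,y)=2cx(y-x),\quad Sx=-x,\quad\phi=0,\quad\beta_n=\mu_n=0.$$

Then (D1)–(D4) hold and $\Omega=\{0\}$. Let $\lambda\ge1/(2c)$, $x_1=0$ and $u_0=1$. The numbers $X_n=(-1)^nx_n$ and $U_n=(-1)^nu_n$ satisfy

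$$U_n=X_n+2c\lambda U_{n-1},\qquad X_{n+1}=(1-\alpha_n)\big(\tau U_n-(1-\tau)X_n\big).$$

Suppose $U_{n-1}\ge1$ and $0\le X_n\le\tau U_{n-1}$, as is the case for $n=1$. Then $U_n\ge U_{n-1}$ and

$$(1-\alpha_n)\tau^2\le X_{n+1}\le\tau U_n.$$

By induction, $x_n$ alternates in sign and $\liminf|x_n|\ge\tau^2$. So the sequence diverges.

**Example 5.2** On $\mathbb H^2\times\mathbb R$, the tripod behind Lemma 3.8 can be seen exactly. Let $(a,b)=(r\cos\vartheta,r\sin\vartheta)$ be normal coordinates on $\mathbb H^2$, and let $\gamma$ be the geodesic $\{a=0\}$. The function $g(x,t)=d(x,\gamma)-t$ is convex, and $T=\{t\le a\}$ is a half-space at the origin. We have

$$\sinh d(x,\gamma)=|\cos\vartheta|\sinh r\ge\sinh|a|,$$

with equality only on the coordinate axes. Thus $g\ge0$ on $T$, and its minimizers on $T$ form the set

$$\{a=t=0\}\cup\{b=0,\ t=a\ge0\}.$$

This is the union of a line and a ray, which is not convex.

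## 6 Conclusion

With constant steps, the inertial viscosity extragradient method with a half-space subproblem converges for all admissible data exactly on Hadamard manifolds of dimension at most two or of constant curvature. On any Hadamard manifold, slowly vanishing steps restore convergence when $C$ is bounded and $f$ is locally bounded. Algorithm 3.1 needs neither of these two restrictions. It uses one subproblem per iteration and converges for every constant step below $1/(c_1+c_2)$. Its relaxation parameter decreases as the step approaches this bound, and we make no claim about comparative speed. Whether the bound is sharp when $c_1\ne c_2$ remains open.

## References

1. Ndlovu, P.V., Jolaoso, L.O., Aphane, M., Abass, H.A.: Viscosity extragradient with modified inertial method for solving equilibrium problems and fixed point problem in Hadamard manifold. J. Inequal. Appl. **2024**, 21 (2024)
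2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
4. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
5. Cruz Neto, J.X., Santos, P.S.M., Soares, P.A.: An extragradient method for equilibrium problems on Hadamard manifolds. Optim. Lett. **10**, 1327–1336 (2016)
6. Chen, J., Liu, S.: Extragradient-like method for pseudomontone equilibrium problems on Hadamard manifolds. J. Inequal. Appl. **2020**, 205 (2020)
7. Fan, J., Tan, B., Li, S.: An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds. arXiv:2005.10444 (2020)
8. Sharma, S., Gautam, P., Reich, S.: Regularized extragradient methods for solving equilibrium problems on Hadamard manifolds. arXiv:2506.22391 (2025)
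9. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
10. Oyewole, O.K., Reich, S.: An inertial subgradient extragradient method for approximating solutions to equilibrium problems in Hadamard manifolds. Axioms **12**, 256 (2023)
11. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
12. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
13. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. **170**, 1068–1074 (2016)
14. Louzeiro, M.S., Serra, R., Vieira, S.: Inexact proximal method on Hadamard manifolds. arXiv:2611.26873 (2026)
15. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
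16. Vinh, N.T.: Golden ratio algorithms for solving equilibrium problems in Hilbert spaces. arXiv:1804.01829 (2018)
17. Alacaoglu, A., Böhm, A., Malitsky, Y.: Beyond the golden ratio for variational inequality algorithms. J. Mach. Learn. Res. **24** (2023)
18. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
19. Sakai, T.: Riemannian Geometry. Am. Math. Soc., Providence (1996)
20. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
21. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
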